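\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Unpunctuality for a Queue Fed by Scheduled Traffic\\ at and near Critical Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single server queue in which customers hold equally spaced appointments and miss them by i.i.d.\ perturbations $\xi_j$. Service times are i.i.d.\ with finite, positive variance. We determine how much waiting the perturbations add, with no assumption on their distribution. At utilization $\rho<1$, both the increase in the mean steady-state waiting time and the Wasserstein distance from the waiting time of the punctual queue are of order $\e\min(|\xi_1-\xi_0|^{1/2},(1-\rho)^{-1})$, up to additive and multiplicative constants that depend only on the service time distribution. At critical loading the same holds for the $n$th customer, with $\sqrt n$ in place of $(1-\rho)^{-1}$. The increase therefore stays bounded if and only if $\e|\xi_0|^{1/2}<\infty$. In that case we show that it converges, and otherwise we find its exact asymptotics. Unlike the stability criterion for deterministic service times, this criterion is invariant under time-reversal.
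\end{abstract}

\section{Introduction}

This paper concerns a first-come first-served single server queue whose customers hold appointments. Taking the spacing of the appointments as the unit of time, customer $j\in\Z$ is due at time $j$ and shows up at time $j+\xi_j$. The \textit{perturbations} $\xi_j$ are independent and identically distributed (i.i.d.) random variables (rv's). Such a stream is called \textit{scheduled traffic}, and the queue is denoted $S/G/1$.

The operator of an appointment system wants to know what unpunctuality costs. That is, how much longer do customers wait than in the $D/G/1$ queue, where everyone is on time? The question matters most when the server is booked at or near its capacity.

The model goes back to Winsten (1959). Kendall (1964) singled it out for its difficulty, and Lancia et al.\ (2018) review the attempts at an exact solution. Kingman (1962) found that, for positive perturbations with finite mean, the $S/G/1$ and $D/G/1$ queues have the same heavy traffic limit. Araman and Glynn (2012) and Araman et al.\ (2022) reached the same conclusion for Pareto-like perturbations with infinite mean and for perturbations with finite mean, respectively. Araman and Glynn (2022) studied critical loading when $\e|\xi_0|<\infty$. They proved that the $S/D/1$ queue is then stable precisely when lateness is bounded, a criterion that is not preserved by time-reversal. For random service times they obtained a Brownian limit that does not involve the perturbations. Thus, when service times are random, these limit theorems do not detect the cost of unpunctuality.

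Corrections to heavy traffic limits are well developed for renewal traffic; see Siegmund (1979), Blanchet and Glynn (2006), and Gaunt and Walton (2020). Closest to our problem is Araman and Glynn (2005), who approximate the maximum of a random walk with small drift plus a stationary sequence. Scheduled traffic has a representation of that kind when $\e|\xi_0|<\infty$, but the threshold found below lies outside that range. Fendick and Whitt (1989) and Whitt and You (2022) approximate queues with dependent arrivals through the index of dispersion. Our Theorem~2 proves an asymptotic formula of this type.

We make no assumption on the law of the real-valued rv $\xi_0$. Rank the customers in order of arrival, breaking ties by appointment time and giving customer $0$ rank $0$. Let $T_k$ be the arrival time of the customer of rank $k$. The customer of rank $-i$ has service time $\rho V_i$, where $0<\rho\le1$ and the $V_i$'s are non-negative, i.i.d.\ and independent of the perturbations. We assume throughout that
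$$\e V_1=1,\qquad 0<\sigma^2=\operatorname{Var}V_1<\infty .$$
Put $\eps=1-\rho$, $S_k=\sum_{i=1}^k(\rho V_i-1)$ and $\eta_k=k-(T_0-T_{-k})$. If the customer of rank $-n$ finds the system empty, Lindley's recursion shows that customer $0$ waits
$$W_n=\max_{0\le k\le n}(S_k+\eta_k).$$
In the punctual queue she waits $M_n=\max_{0\le k\le n}S_k$. We take $n\ge1$, and when $\rho<1$ we allow $n=\infty$, which gives the steady state (Loynes 1962). The \textit{price of unpunctuality} is
$$\Delta_n=\e W_n-\e M_n .$$
When $\rho=1$, it is also the increase in the server's expected cumulative idle time. Put
$$\chi=|\xi_1-\xi_0|,\qquad r=\min(\sqrt n,1/\eps),\qquad \Lambda=1+\e\min(\sqrt\chi,r),$$
and let $d$ be the Wasserstein distance of order one between the laws of two rv's.

Theorem~1 shows that $1+\Delta_n$ and $1+d(W_n,M_n)$ are both comparable to $\Lambda$, with constants that depend only on the law of $V_1$. In particular, although both queues are unstable at critical loading, they stay within a bounded distance of each other if and only if
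$$\e|\xi_0|^{1/2}<\infty .$$
When $\e V_1^3<\infty$, we deduce the order of the error in Kingman's exponential limit theorem, up to the $O(1-\rho)$ error that is allowed for punctual traffic.

Theorem~2 fixes the laws of $\xi_0$ and $V_1$ and lets $r\to\infty$. If $\e|\xi_0|^{1/2}<\infty$, the price converges to a finite constant. Otherwise we obtain its exact asymptotics, which in steady state read
\begin{equation}\label{busy}
\Delta_\infty\sim\frac1{2(1-\rho)}\cdot\frac{\e\min(\chi,B)}{\e B}\qquad\mbox{as }\rho\uparrow1 .
\end{equation}
Here $B$ is the number of customers in a busy cycle of the punctual queue, taken independent of $\chi$. The number of arrivals in an interval of length $t$ has variance $\e\min(\chi,t)+O(1)$. So (\ref{busy}) is the arrival term of Kingman's formula, with the variability of the arrivals measured over one busy cycle.

The exponent $1/2$ has a simple explanation. Evaluating $\eta$ at the time at which $S$ is maximal adds nothing on average, so the price comes from other times at which $S$ nearly attains its maximum. A rival peak within height $y$ and at distance about $k$ exists with probability about $y/\sqrt k$. Scale $k$ therefore contributes about $\operatorname{Var}\eta_k/\sqrt k$, and the sum of these terms over dyadic $k\le r^2$ is of order $\Lambda$.

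\section{The Main Results}

Below, $c$ and $C$ are positive constants that depend only on the law of $V_1$ and on any subscripts, and $\asymp$ denotes two-sided bounds with such constants. We write $x_+=\max(x,0)$ and $\D=\{1,2,4,\dots\}$, and $\cN$ is a standard normal rv. Unless stated otherwise, $n$ is finite.

We begin with the arrival process. Put $v(t)=\e\min(\chi,t)$ and $w=1+v$. The ratios $v(t)/t$ and $w(t)/t$ decrease to $0$.

\begin{prop}\label{arr}
The sequence $(\eta_k:k\in\Z)$ has stationary increments. For $k\ge1$, $\e\eta_k=0$ and $\|\eta_k\|_8\le C\sqrt{w(k)}$. Moreover, $\eta_k/\sqrt{v(k)}\Rightarrow\cN$ along any sequence of indices $k$ and perturbation laws for which $v(k)\to\infty$.
\end{prop}
\begin{proof}
Let $\mathcal I$ be an interval of length $t$. The number of arrivals in $\mathcal I$ is a sum of independent Bernoulli rv's. Its mean is the expected number of integers in $\mathcal I-\xi_0$, and so is within $1$ of $t$. Its variance is the expected number of integers in $(\mathcal I-\xi_0)\setminus(\mathcal I-\xi_1)$, an interval of length $\min(\chi,t)$, and so is within $1$ of $v(t)$.

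The arrival times are thus locally finite, and they are unbounded in both directions. The map $\pi$ sending each customer to the next one to arrive is a bijection of $\Z$ that commutes with the shifts $\theta_j$ of $\xi=(\xi_j)$. Hence, for $f\ge0$,
$$\e f(\theta_{\pi(0)}\xi)=\sum_j\e[f(\xi);\pi(-j)=0]=\e f(\xi),$$
and the interarrival times are stationary.

Let $N_t$ count the customers of negative rank who arrive in $[T_0-t,T_0]$. Given $\xi_0$, it is a sum of independent Bernoulli rv's. Omitting customer $0$ and accounting for ties changes the above Bernoulli parameters by at most $2$ in total. So the conditional mean and variance of $N_t$ are within $3$ of $t$ and $v(t)$. For $x\le k$ we have $\{\eta_k\ge x\}=\{N_{k-x}\ge k\}$ and $|v(k-x)-v(k)|\le|x|$. The Lindeberg theorem now gives the weak limit, and Bernstein's inequality gives
$$\Pro(|\eta_k|>x)\le C\exp\big(-cx^2/(w(k)+x)\big),\qquad x>0 .$$
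This proves the moment bound. Finally, $k\,\e\eta_1=\e\eta_k=O(\sqrt k)$, so the mean is zero.
\end{proof}

We pass to maxima by dyadic chaining, as Elboim et al.\ (2025) do for the counting process. Put $Y_t=1+\max_{|j|\le t}|\eta_j|$ and, for $k\in\D$,
$$\psi(k)=\sum_{l\in\D,\,l\le k}(k/l)^{1/8}\sqrt{w(l)},\qquad a_k=\psi(k)^2/\sqrt k .$$
Expand $j$ in base $2$, and bound the largest of the $k/l$ increments of length $l$ by their $\ell^8$ norm. This gives $\|Y_{4k}\|_8\le C\psi(k)$. Since $\psi(k)/\sqrt k=\sum_l(l/k)^{3/8}\sqrt{w(l)/l}$, we have
\begin{equation}\label{psi}
\psi(k)/\sqrt k\le C\psi(l)/\sqrt l\le C\quad\mbox{for }l\le k,\qquad\psi(k)=o(\sqrt k)\quad\mbox{for a fixed law of }\xi_0 .
\end{equation}
Since $\sqrt{a_k}=\sum_l(l/k)^{1/8}\sqrt{w(l)}\,l^{-1/4}$, Young's convolution inequality yields, for $K\ge1$,
\begin{equation}\label{suma}
\sum_{k\in\D,\,k\le Kr^2}a_k\le C\sum_{l\in\D,\,l\le Kr^2}\frac{w(l)}{\sqrt l}\le C\sqrt K\,\Lambda .
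\end{equation}

We next consider the ladder variables of $S$. Put $\R^+=(0,\infty)$, $\R^-=(-\infty,0]$, and
$$A^\pm=\inf\{k\ge1:S_k\in\R^\pm\},\qquad H^\pm=|S_{A^\pm}|,$$
with $H^+=\infty$ if $A^+=\infty$. Note that $A^-=B$ and $H^-\le1$. We drop the sign from statements that hold for both signs. A \textit{piece} is a ladder excursion read backwards,
$$e(j)=\pm(S_A-S_{A-j}),\qquad 0\le j\le A .$$
It has length $A$ and height $H$, and $e(j)=H+|S_{A-j}|$ for $1\le j\le A$. For i.i.d.\ pieces, put $L_i=A_1+\dots+A_i$, $Z_i=H_1+\dots+H_i$ and $\nu(y)=\#\{i\ge0:Z_i\le y\}$. Also, put
$$\gamma(t)=\int_0^t\frac{e^{-\eps^2u/2\sigma^2}}{\sigma\sqrt{2\pi u}}\,du\asymp\min(\sqrt t,1/\eps),\qquad\gamma(\infty)=1/\eps .$$

We use three classical facts; see Feller (1971, Chapters XII and XVIII) and Asmussen (2003, Chapters VIII and X). The first is duality:
\begin{equation}\label{dual}
\Pro(A^+>k,\,-S_k\in\cdot\,)=\sum_{i\ge0}\Pro(L_i^-=k,\,Z_i^-\in\cdot\,),\qquad\Pro(A^+=\infty)=1/\e A^- .
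\end{equation}
The second is the Spitzer--Baxter identity: for $0<s<1$ and $\theta\ge0$,
\begin{equation}\label{SB}
1-\e[s^Ae^{-\theta H};A<\infty]=\exp\Big(-\sum_{k\ge1}\frac{s^k}k\,\e[e^{-\theta|S_k|};S_k\in\R^\pm]\Big).
\end{equation}
The third is that, for $\eps>0$, $2\eps\,\e M_\infty$ equals $\e S_1^2$ minus the second moment of the stationary idle time between two arrivals. That idle time is at most $1$ and has mean $\eps$, so
\begin{equation}\label{EM}
\sum_{k\ge1}k^{-1}\e(S_k)_+=\e M_\infty=\sigma^2/(2\eps)+O(1).
\end{equation}

\begin{prop}\label{lad}
There exists $\eps_0\in(0,1/2]$ such that the following hold for $0\le\eps\le\eps_0$.

i.) For $x\ge1$, $\e\nu(x)^2\le Cx^2$ and $\Pro(x<H<\infty)\le C\e(V_1-x)_+$. Also, $\Pro(A=\infty)\le C\eps$. As $\eps\to0$, a piece converges a.s.\ to the piece for $\eps=0$, whose height has a mean $\mu=\mu^\pm\in(0,\infty)$.

ii.) $\e[A;A\le t,A<\infty]\sim\mu\gamma(t)$ as $\min(t,1/\eps)\to\infty$, where $t=\infty$ is allowed if $\eps>0$.

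iii.) For $0<t<\infty$ and $x\ge1$,
$$\e[\min(A,t);A<\infty]\le C\gamma(t),\qquad\e[A;A\le t,H>x]\le C\gamma(t)\,\e[V_1^2;V_1>x].$$
\end{prop}
\begin{proof}
For small $\eps_0$ we have $\Pro(H\ge c)\ge\Pro(\pm S_1\ge c)\ge c$. This gives the bound on $\nu$, and bounds the renewal measure of every unit interval. By (\ref{dual}), $\Pro(x<H^+<\infty)\le C\sum_{j\ge1}\Pro(V_1>x+j)\le C\e(V_1-x)_+$. In particular, the rv's $HI(A<\infty)$ are uniformly integrable. Wald's identity $\eps\,\e A^-=\e H^-$ (for $\eps>0$) and (\ref{dual}) give the bound on $\Pro(A=\infty)$. As $\eps\downarrow0$, each $S_k$ increases to its value at $\eps=0$, so $I(S_k>0)$ is eventually equal to its value there. This proves i.).

Differentiating (\ref{SB}) in $s$ and in $\theta$ at $\theta=0$, and dividing, we get
\begin{equation}\label{ratio}
\e[As^A;A<\infty]=\e[Hs^A;A<\infty]\;\frac{\sum_ks^k\,\Pro(S_k\in\R^\pm)}{\sum_ks^kk^{-1}\e[|S_k|;S_k\in\R^\pm]} .
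\end{equation}
Take $s=e^{-\lambda/N}$, where $\lambda>0$, $N\to\infty$ and $\eps\sqrt N\to b<\infty$. The first factor tends to $\mu$. Let $p_u$ be the normal density with mean $-bu$ and variance $\sigma^2u$, and put $\Theta=(b^2+2\lambda\sigma^2)^{1/2}$. The standard Brownian transforms are
$$\int_0^\infty e^{-\lambda u}\frac{|x|}u\,p_u(x)\,du=e^{-(bx+\Theta|x|)/\sigma^2}=\Theta\int_0^\infty e^{-\lambda u}p_u(x)\,du,\qquad x\ne0 .$$
By the central limit theorem and dominated convergence, the fraction in (\ref{ratio}) is therefore asymptotic to $\sqrt N/\Theta=\sqrt N\int_0^\infty e^{-\lambda u}p_u(0)\,du$. The continuity theorem for Laplace transforms now gives ii.) along sequences for which $\eps^2t$ is bounded.

By monotonicity in $t$, it remains to show that $\eps\,\e[A;A<\infty]\to\mu$. For $A^-$ this is Wald's identity. For $A^+$ we use the theorem of Heyde (1975) that
$$b^2\sum_k\Pro\Big(\Big|\sum_{i\le k}(V_i-1)\Big|\ge bk\Big)\to\sigma^2\qquad\mbox{as }b\downarrow0 .$$
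By Fatou's lemma each tail contributes at least half of the limit, so $\eps^2\sum_k\Pro(S_k>0)\to\sigma^2/2$. Letting $s\uparrow1$ in (\ref{ratio}) and using (\ref{EM}) completes ii.).

After decreasing $\eps_0$, ii.) gives $\e[A;A\le t]\le C\gamma(t)$ for all $t$. Summing over the ranges $(2^jt,2^{j+1}t]$ gives $\Pro(t<A<\infty)\le C\gamma(t)/t$, and hence the first bound in iii.). The second is trivial for $H^-$ and for $t<1$. In the remaining case, (\ref{dual}) gives
\begin{align*}
\e[A^+;A^+\le t,H^+>x]&\le\sum_{i\ge0}\e[1+L_i^-;\,L_i^-\le t,\ V>x+Z_i^-]\\
&\le\big(1+\e[A^-;A^-\le t]\big)\sum_{i\ge0}(i+1)\Pro(V>x+Z_i^-),
\end{align*}
where $V$ is an independent copy of $V_1$. In the last step we expanded $L_i^-$ and, in the term containing $A_l^-$, dropped $H_l^-$ from $Z_i^-$. The last sum is at most $\e[\nu^-(V)^2;V>x]\le C\e[V^2;V>x]$.
\end{proof}

We record some consequences. First, by Markov's inequality,
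\begin{equation}\label{Ltail}
\Pro(L_i\ge t)\le i\,\e\min(A,t)/t\le Ci(\eps+t^{-1/2}).
\end{equation}
Next, put
\begin{equation}\label{Phi}
\Phi_n=\frac12\int_0^n\frac{v(u)}u\,d\gamma(u)=\frac1{2\sigma\sqrt{2\pi}}\int_0^n\e\min(\chi,u)\,u^{-3/2}e^{-\eps^2u/2\sigma^2}\,du .
\end{equation}
The range $u\le r^2$ contributes $\asymp\e\min(\sqrt\chi,r)$, and the rest contributes at most $\gamma(n)v(r^2)/r^2\le C\Lambda$. Hence $1+\Phi_n\asymp\Lambda$. The function $u\mapsto I(u\le n)v(u)/u$ is a mixture of indicators $I(u\le t)$ with total weight at most $1$. So Proposition~\ref{lad} implies that for each $\delta>0$ and all small enough $\eps$, uniformly in real $n>0$ and in the law of $\xi_0$,
\begin{align}
\big|\e[v(A);A\le n]-2\mu\Phi_n\big|&\le\delta\,\Phi_n+C_\delta,\label{vA}\\
\e[v(A);A\le n,H>x]&\le C\,\Phi_n\,\e[V_1^2;V_1>x],\qquad x\ge1 .\label{vAH}
\end{align}
We decrease $\eps_0$ so that (\ref{vA}) holds with $\delta=\mu^-$ for all $\eps\le\eps_0$.

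We now view the walk from its maximum. Let $\tau=\tau_n$ be the first time at which $S$ equals $M_n$, and put
$$R_j^+=S_\tau-S_{\tau-j}\quad(0\le j\le\tau),\qquad R_j^-=S_\tau-S_{\tau+j}\quad(0\le j\le n-\tau).$$
Cutting at the strict ascending ladder epochs of $S$ writes $R^+$ as a concatenation of pieces of sign $+$. Cutting at the weak descending ladder epochs of the reversed walk $(S_n-S_{n-j})$ writes $R^-$ as a concatenation of pieces of sign $-$. We number the pieces outwards from $\tau$. The next result is a finite-horizon form of the decompositions of Tanaka (1989) and Bertoin (1993).

\begin{prop}\label{dec}
Let $i,i'\ge0$. The joint law of the first $i$ pieces of $R^+$ and the first $i'$ pieces of $R^-$, restricted to the event that they all exist, equals the law of independent pieces restricted to the event that their total length is at most $n$.
\end{prop}
\begin{proof}
Prescribe the pieces, with total length $n-n'$. The walk has these pieces exactly when, for some $0\le t\le n'$, it consists of three blocks: a path of length $t$ whose first maximum is at its end, the prescribed steps, and a path of length $n'-t$ that never exceeds its starting level. The blocks are independent, and reordering i.i.d.\ steps preserves their law. The probabilities of the two outer blocks multiply to $\Pro(\tau_{n'}=t)$, which sums to $1$ over $t$.
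\end{proof}

In particular, either one of $R^+$ and $R^-$ can be built from i.i.d.\ pieces by keeping those with $L_i\le n$. On the domain of $R$,
\begin{equation}\label{above}
R_j\ge Z_i\quad\mbox{whenever }j>L_{i-1}.
\end{equation}
The following estimates control rival peaks. For $m>0$, let $i_1$ be the first index with $L_i>m$, and $i_2$ the first with $L_i>L_{i_1}+m$ (with $Z_{i_2}=\infty$ if $L_{i_1}=\infty$). For integer $m$, say that a finite piece has an \textit{$(m,y)$-dip} if $e(j)\le y$ for some $j\in[m,A-m]$.

\begin{prop}\label{ties}
For i.i.d.\ pieces, $\eps\le\eps_0$ and $y\ge1$,
$$\Pro(Z_{i_1}\le y)\le Cy\gamma(m)/m,\qquad\Pro(Z_{i_2}\le y)\le\big(Cy\gamma(m)/m\big)^2 .$$
The probability that some piece $i$ with $Z_{i-1}\le y$ has an $(m,y)$-dip is at most $Cy^2(\eps+m^{-1/2})^2$.
\end{prop}
\begin{proof}
If $Z_{i_1}\le y$, then $\sum_iI(Z_{i-1}\le y,A_i<\infty)\min(A_i,m)\ge m$. The sum has mean at most $Cy\gamma(m)$, which gives the first bound. Restarting after piece $i_1$ gives the second.

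For the third, let $t$ be the first time $k\ge m$ with $|S_k|\le y$. If the piece has a dip, then $A>m$ and $t\le A-m$. Hence $\pm(S_{t+j}-S_t)\le y$ for all $j<m$. The walk $\pm S$ first exceeds $y$ at the ladder epoch $L_{\nu(y)}$. By the strong Markov property and Wald's identity, a dip has probability at most
$$\Pro(A>m)\,\Pro(L_{\nu(y)}\ge m)\le\e\nu(y)\big(\e\min(A,m)/m\big)^2\le Cy(\eps+m^{-1/2})^2 .$$
Summing over the pieces with $Z_{i-1}\le y$ multiplies this by $\e\nu(y)\le Cy$.
\end{proof}

Our last preliminary shows that adding $\eta_\tau$ to $M_n$ changes its law little, although $\e|\eta_\tau|$ may be much larger than $\Lambda$.

\begin{prop}\label{smooth}
If $\eps\le1/2$, then $d(M_n+\eta_\tau,M_n)\le C\Lambda$.
\end{prop}
\begin{proof}
Let $\varphi$ be the characteristic function of $\rho(V_1-1)$. Choose $\theta_0>0$, independent of $\rho$, such that $|\varphi(\theta)|\le e^{-c\theta^2}$ for $|\theta|\le\theta_0$. Let $q$ be an even Schwartz probability density whose Fourier transform is supported in $[-\theta_0,\theta_0]$. For a $1$-Lipschitz function $f_0$, put $f=f_0*q$. Then $|f-f_0|\le C$ and $f''=f_0'*q'$. By Kantorovich duality, it suffices to bound $|\e f(M_n+\eta_\tau)-\e f(M_n)|$.

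We first claim that for every $z$, every $k\ge1$ and every interval $\mathcal I$,
\begin{equation}\label{sm1}
|\e[f''(z+S_k);S_k\in\mathcal I]|\le\int|\e[q'(x-S_k);S_k\in\mathcal I]|\,dx\le Ck^{-1/2}.
\end{equation}
The first inequality holds because $|f_0'|\le1$. For $\mathcal I=\R$, apply the Carlson--Beurling inequality $\|p\|_1^2\le C\|\hat p\|_2\|\hat p'\|_2$ to $\hat p(\theta)=\theta\hat q(\theta)\varphi(\theta)^k$. Since $|\varphi'(\theta)|\le\sigma^2|\theta|$, the two norms are $O(k^{-3/4})$ and $O(k^{-1/4})$. For general $\mathcal I$, replacing $I(S_k\in\mathcal I)$ by $I(x\in\mathcal I)$ costs at most
$$\int|q'(u)|\,\Pro\big(\mathrm{dist}(S_k,\partial\mathcal I)\le|u|\big)\,du .$$
This is $O(k^{-1/2})$ by the concentration inequality $\sup_x\Pro(x\le S_k\le x+1)\le Ck^{-1/2}$ (Petrov 1975, Chapter III), proving (\ref{sm1}).

For $k\ge2$, write $S_k=S'+S''$ as the sum of two independent halves. The event $\{S_k>0\}$ is the disjoint union of $\{S'>0,\,S''>-S'\}$ and $\{S''>0,\,-S''<S'\le0\}$. Condition on $S'$ in the first and on $S''$ in the second. Then (\ref{sm1}) and Chebyshev's inequality give
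\begin{equation}\label{sm2}
|\e[f''(z+S_k);S_k>0]|\le s_k:=Ck^{-1/2}(1+\eps^2k)^{-1},
\end{equation}
and (\ref{sm1}) gives this for $k=1$ as well.

We have $\Pro(\tau_n=t,M_n\in\cdot\,)=u_t(\cdot)\,\Pro(A^+>n-t)$, where $u_t=\sum_i\Pro(L_i^+=t,Z_i^+\in\cdot\,)$. The transform of $(u_t)$ is the reciprocal of (\ref{SB}). Differentiating it in $s$ gives
$$t\,u_t=\sum_{k=1}^tu_{t-k}*\Pro(S_k\in\cdot\,,S_k>0).$$
Thus, by (\ref{sm2}),
$$\sup_z|\e[f''(z+M_n);\tau_n=t]|\le\frac1t\sum_{k=1}^ts_k\,\Pro(\tau_{n-k}=t-k).$$
Since $\eta$ is centered and independent of $S$, Taylor's formula with integral remainder yields
$$|\e f(M_n+\eta_\tau)-\e f(M_n)|\le C\sum_{t=1}^n\frac{w(t)}t\sum_{k=1}^ts_k\,\Pro(\tau_{n-k}=t-k)\le C\sum_{k=1}^n\frac{w(k)}k\,s_k .$$
The terms with $k\le r^2$ sum to at most $C\Lambda$. Further terms occur only if $r=1/\eps$, and they sum to at most $Cw(r^2)/r\le C\Lambda$.
\end{proof}

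We can now determine the order of the price.

\begin{theorem}
Suppose that $0<\sigma^2<\infty$. There exist $c,C\in(0,\infty)$, depending only on the law of $V_1$, with the following property. For every law of $\xi_0$, every $\rho\in(0,1]$ and every $n\ge1$ (including $n=\infty$ if $\rho<1$), we have $\Delta_n\ge0$ and
$$c\,\Lambda\ \le\ 1+\Delta_n\ \le\ 1+d(W_n,M_n)\ \le\ C\,\Lambda .$$
\end{theorem}
\begin{proof}
Let $n$ be finite and put $G=W_n-M_n-\eta_\tau\ge0$. Since $\e\eta_\tau=0$, we have $\Delta_n=\e G\ge0$. Since $\eta$ has stationary increments and is independent of $S$,
\begin{equation}\label{G}
G\overset{D}{=}\max(G^+,G^-),\qquad G^\pm=\max_j(\zeta_j^\pm-R_j^\pm),\qquad\zeta_j^\pm=\eta_{\mp j}.
\end{equation}
Proposition~\ref{arr} applies to both $\zeta^+$ and $\zeta^-$, because $\eta_{-k}\overset{D}{=}-\eta_k$. Assume for now that $\eps\le\eps_0$.

\textit{Upper bound.} Fix a sign and drop it from the notation. Let $J$ be the first maximizer of $\zeta_j-R_j$. If $J=0$, then $G=0$. For $k\in\D$, put $\cJ_k=\{k\le J<2k\}$. On $\cJ_k$, both $G$ and $R_J$ are at most $Y_{4k}$. With $m=k/2$, (\ref{above}) shows that $\cJ_k\subset\{Z_{i_1}\le Y_{4k}\}$. By Proposition~\ref{ties},
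\begin{equation}\label{scale}
\Pro(\cJ_k\,|\,\eta)\le CY_{4k}/\sqrt k,\qquad\e[G;\cJ_k]\le Ca_k .
\end{equation}

Now let $k>Kr^2$ with $K\ge1$. Then $\cJ_k$ is empty unless $r=1/\eps$. Take $m=k/4$. On $\cJ_k$, piece $i_1$ is finite and $Z_{i_1}\le Y_{4k}$. If $A_{i_1}\le m$, then $L_{i_2-1}\le3m<J$, so that also $Z_{i_2}\le Y_{4k}$. Hence
$$\e[G;\cJ_k]\le C\psi(k)^2\,\Pro(k/4<A<\infty)+C\psi(k)^3(\eps k)^{-2}.$$
Apply (\ref{psi}) and (\ref{suma}) at the largest $l\in\D$ with $l\le r^2$. They give $\psi(k)^2\le C\Lambda\eps k$ and $\psi(k)\le C\sqrt k$. It follows that
\begin{equation}\label{far}
\sum_{k\in\D,\,k>Kr^2}\e[G;\cJ_k]\le C\Lambda\Big(\eps\,\e\big[A;K/(4\eps^2)<A<\infty\big]+K^{-1/2}\Big),
\end{equation}
where the first term on the right is read as $0$ if $\eps=0$. Taking $K=1$ and using (\ref{suma}), (\ref{scale}) and Proposition~\ref{lad}, we get $\Delta_n\le\e G^++\e G^-\le C\Lambda$. By Proposition~\ref{smooth},
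$$\Delta_n\le d(W_n,M_n)\le\Delta_n+d(M_n+\eta_\tau,M_n)\le C\Lambda .$$

\textit{Lower bound.} List the pieces in the order $(+,1),(-,1),(+,2),(-,2),\dots$, and give each existing piece the value $\zeta_{L_i}-Z_i$ attained at its end. The maximum in (\ref{G}) is at least the sum of the increments of the running maximum of these values, started from $0$. Suppose that piece $(\pm,i)$ and all earlier pieces exist, and let $L_i'$ be the total length of the earlier ones. The earlier values and $|\zeta_{L_{i-1}}|$ are at most $Y_{L_i'}$. So the increment at this piece is at least
$$\big(\zeta_{L_i}-\zeta_{L_{i-1}}-H_i-Z_{i-1}-2Y_{L_i'}\big)_+ .$$
By Proposition~\ref{dec}, we may compute the expectation of this term with independent pieces, on the event $\{L_i'+A_i\le n\}$.

Fix $\beta,t>0$, $x\ge1$ and $0<\delta\le1/2$, and put
$$F_i=\{L_i'\le\delta n,\ Z_{i-1}+2Y_{L_i'}\le\beta i\}.$$
This event is independent of piece $(\pm,i)$. Given that piece, with $A_i=k$, the rv $\zeta_{L_i}-\zeta_{L_{i-1}}$ has the law of $\zeta_k$. Restrict to $F_i$, and then remove the restriction by the Cauchy--Schwarz inequality. As the original terms are non-negative, we obtain
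\begin{equation}\label{low}
\Delta_n\ge\sum_\pm\e\big[g^\pm(A^\pm)_+;\ A^\pm\le(1-\delta)n,\ H^\pm\le x\big],
\end{equation}
where
$$g(k)=\sum_{1\le i\le t\sqrt{v(k)}}\Big(\e(\zeta_k-x-\beta i)_+-\|\zeta_k\|_2\,\Pro(F_i^c)^{1/2}\Big)$$
and $\beta$ may depend on the sign. By Proposition~\ref{arr},
\begin{equation}\label{g}
\frac{g(k)}{v(k)}\ge\int_0^t\e(\cN-\beta s)_+\,ds-\frac C{\sqrt{v(k)}}\sum_{i\le t\sqrt{v(k)}}\Pro(F_i^c)^{1/2}-o(1)
\end{equation}
as $v(k)\to\infty$. For fixed $\beta,t,x$, the $o(1)$ term is uniform in $k$ and in the law of $\xi_0$.

Here we keep only the sign $-$, and take $x=1$, $\delta=1/2$, $\beta\ge2$, $t=1/\beta$ and $k\le r^2/2$. The indices in (\ref{g}) then satisfy $i\le r/\beta$, so that $\beta i^2\le n/2$ and $i\eps\le1/\beta$. By (\ref{Ltail}), $\Pro(L_i'>\beta i^2)\le C\beta^{-1/2}$. Also, $Z_{i-1}^-\le i$ and $\e Y_{\beta i^2}\le C\sqrt\beta\,i$. Therefore $\Pro(F_i^c)\le C\beta^{-1/2}$, and the right side of (\ref{g}) is at least $(c-C\beta^{-1/4})/\beta-o(1)$. Fixing a large $\beta$, we get $g^-(k)_+\ge c\,v(k)-C$. By (\ref{low}) and (\ref{vA}),
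$$\Delta_n\ge c\,\e[v(A^-);A^-\le r^2/2]-C\ge c\,\Phi_{r^2/2}-C\ge c\Lambda-C .$$
Together with $\Delta_n\ge0$, this gives the lower bound.

The case $n=\infty$ follows by monotone convergence. If $\eps>\eps_0$, then $\Lambda\le C$. Moreover, $W_n$ and $M_n$ are bounded by their steady-state versions at $\rho=1-\eps_0$, whose means are at most $C$ by what we have proved. So the theorem holds in this case too.
\end{proof}

\begin{corollary}
Suppose that $0<\sigma^2<\infty$.

i.) At $\rho=1$, $\sup_n\Delta_n<\infty$ if and only if $\e|\xi_0|^{1/2}<\infty$. The same condition is necessary and sufficient for $\sup_{\rho<1}\Delta_\infty<\infty$. Both statements remain true with $d(W_n,M_n)$ in place of $\Delta_n$.

ii.) If $\e V_1^3<\infty$ and $\cE$ is exponential with mean $1$, then, uniformly in $\rho<1$ and in the law of $\xi_0$,
$$\eps+d\big(\eps W_\infty,\ \sigma^2\cE/2\big)\asymp\eps+\e\min(\eps\sqrt\chi,1).$$
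\end{corollary}
\begin{proof}
As $r\to\infty$, $\Lambda$ increases to $1+\e\sqrt\chi$. By Fubini's theorem and the triangle inequality, this is finite exactly when $\e|\xi_0|^{1/2}$ is. This proves i.).

For ii.), it suffices to show that $d(M_\infty,\sigma^2\cE/(2\eps))\le C$, and we may assume $\eps\le\eps_0$. The rv $M_\infty$ is a geometric sum of copies of $\tilde H$, the height $H^+$ conditioned to be finite. For such sums, $d(M_\infty,(\e M_\infty)\cE)$ is at most a universal multiple of $\e\tilde H^2/\e\tilde H$; see Gaunt and Walton (2020). This ratio is bounded by Proposition~\ref{lad}, and (\ref{EM}) finishes the proof.
\end{proof}

We turn to exact asymptotics. Let $\bar R^+$ and $\bar R^-$ be infinite concatenations of i.i.d.\ pieces of the walk with $\rho=1$, independent of each other and of $\eta$. Put
$$\kappa=\e\,\sup_{j\ge0}\,\max\big(\eta_{-j}-\bar R_j^+,\ \eta_j-\bar R_j^-\big).$$

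\begin{theorem}
Fix the laws of $\xi_0$ and $V_1$, with $0<\sigma^2<\infty$. Let $n$ and $\rho\le1$ vary in any way such that $r\to\infty$, with $n=\infty$ allowed if $\rho<1$.

i.) If $\e|\xi_0|^{1/2}<\infty$, then $\kappa<\infty$ and $\Delta_n\to\kappa$.

ii.) If $\e|\xi_0|^{1/2}=\infty$, then $\Delta_n\to\infty$ and
$$\Delta_n\sim\frac1{2\sigma\sqrt{2\pi}}\int_0^n\e\min(\chi,u)\,u^{-3/2}\,e^{-(1-\rho)^2u/2\sigma^2}\,du .$$
In particular, (\ref{busy}) holds in this case.
\end{theorem}
\begin{proof}
We may assume that $n$ is finite. Indeed, for each $\eps>0$ we can choose a finite $n\ge\eps^{-2}$ for which $\Delta_n$ and $\Phi_n$ are within $\eps$ of $\Delta_\infty$ and $\Phi_\infty$. We keep the notation of the proof of Theorem~1.

For i.), (\ref{suma}) shows that $\sum_{k\in\D}a_k<\infty$. Let $G_k$ be the maximum in (\ref{G}) restricted to $j<k$. By (\ref{scale}), $0\le\Delta_n-\e G_k\le C\sum_{l\in\D,\,l\ge k}a_l$. The rv $G_k$ is bounded by $Y_k$, and depends only on $\eta$ and the first $k$ pieces on each side. By Propositions~\ref{lad} and~\ref{dec}, these pieces exist with probability tending to $1$, and converge jointly in law to those of $\bar R^\pm$. Hence $\e G_k$ converges to the corresponding truncation of $\kappa$. Letting $k\to\infty$ proves i.).

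For ii.), we have $\Lambda\to\infty$, $\Phi_n\asymp\Lambda$ and $v(k)\to\infty$ as $k\to\infty$. We must show that $\Delta_n\sim\Phi_n$.

\textit{Upper bound.} Fix a sign, $K\ge1$, and a negative power of two $\delta\le1/4$. The events $\cJ_k$ with $k<1/\delta$ contribute $O(1)$ to $\e G$. For $1/\delta\le k\le Kr^2$, take $m=\delta k$ and $y=Y_{4k}$. Call an outcome in $\cJ_k$ \textit{exceptional} if $Z_{i_2}\le y$, or if some piece with $Z_{i-1}\le y$ has an $(m,y)$-dip. Since $\eps\le\sqrt{K/k}$, Proposition~\ref{ties} bounds the total contribution of exceptional outcomes to $\e G$ by
$$C_{K,\delta}\sum_{k\in\D,\,k\le Kr^2}\frac{\e Y_{4k}^3}k\le C_{K,\delta}\sum_{k\in\D,\,k\le Kr^2}a_k\,\frac{\psi(k)}{\sqrt k}=o(\Lambda).$$
The last step uses (\ref{psi}), (\ref{suma}) and $\Lambda\to\infty$.

Consider any other outcome in $\cJ_k$, and put $i=i_1$. Then $L_{i-1}\le m<J$, so $L_i\le n$ and $Z_i\le R_J\le y$. We cannot have $J>L_i+m$, since (\ref{above}) would give $Z_{i_2}\le y$. We cannot have $J<L_i-m$, since piece $i$ would then have a dip at $J-L_{i-1}\ge k-m\ge m$. Thus $|J-L_i|\le m$, and
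$$G\le\big(\zeta_{L_i}-\zeta_{L_{i-1}}-Z_{i-1}\big)_++2\omega_k,$$
where $\omega_k=\max\{|\zeta_j-\zeta_{j'}|:0\le j,j'\le4k,\ |j-j'|\le m\}$. Covering $[0,4k]$ by $4/\delta$ overlapping intervals of length $2m$ gives $\|\omega_k\|_8\le C\delta^{-1/8}\psi(\delta k)$. By (\ref{scale}),
$$\e[\omega_k;\cJ_k]\le C\,\e[\omega_kY_{4k}]/\sqrt k\le C\delta^{1/8}\sqrt{a_{\delta k}\,a_k}.$$
By (\ref{suma}), these terms sum to at most $C_K\delta^{1/8}\Lambda$. Since the $\cJ_k$'s are disjoint, the remaining terms contribute at most
\begin{equation}\label{main}
\sum_{i\ge1}\e\big[(\zeta_{L_i}-\zeta_{L_{i-1}}-Z_{i-1})_+;L_i\le n\big]\le\e[U(\zeta_A);A\le n],\qquad U(z)=\int_0^{z_+}\e\nu(s)\,ds .
\end{equation}
Wald's identity gives $\e\nu(s)\le(s+x)/\e\min(H,x)$ for every $x>0$. Taking $x$ large, we get $U(z)\le(1+\delta)z_+^2/(2\mu)+C_\delta$ for all small $\eps$. Proposition~\ref{arr} gives $\e(\zeta_k)_+^2\le(1+\delta)v(k)/2+C_\delta$. By (\ref{vA}), the right side of (\ref{main}) is then at most $(1/2+C\delta)\Phi_n+C_\delta$.

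Finally, by Proposition~\ref{lad}~ii.), the factor multiplying $C\Lambda$ in (\ref{far}) vanishes as $r\to\infty$ and then $K\to\infty$. Letting $r\to\infty$, $\delta\to0$ and $K\to\infty$, in this order, we get $\limsup\e G^\pm/\Phi_n\le1/2$. Hence $\limsup\Delta_n/\Phi_n\le1$.

\textit{Lower bound.} We use (\ref{low}) with both signs and $\beta=\mu+\delta$. We keep only the lengths $k\le n_1:=\min((1-\delta)n,r^2/\delta)$. The indices in (\ref{g}) then satisfy $i\le t\sqrt{v(r^2/\delta)}=o(r)$.

Suppose that $i\to\infty$ with $i=o(r)$. By (\ref{Ltail}), $L_i'/i^2$ is asymptotically bounded in probability, so $L_i'\le\delta n$ with probability tending to $1$. Since $\e Y_k=o(\sqrt k)$, we also have $Y_{L_i'}/i\to0$ in probability. The weak law for uniformly integrable arrays, together with $i\,\Pro(A=\infty)\to0$, gives $Z_{i-1}/i\to\mu$ in probability. Thus $\Pro(F_i^c)\to0$. It follows that the second term on the right of (\ref{g}) tends to $0$ as $k,r\to\infty$ with $k\le n_1$. Therefore, for large $r$,
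$$\Delta_n\ge\sum_\pm\Big(\int_0^t\e\big(\cN-(\mu^\pm+\delta)s\big)_+\,ds-\delta\Big)\,\e[v(A^\pm);A^\pm\le n_1,H^\pm\le x]-O(1).$$
The function $\gamma$ is concave, and $\gamma(\infty)-\gamma(K/\eps^2)\le Ce^{-cK}/\eps$ for $\eps>0$. So $\gamma(n)-\gamma(n_1)\le C\delta r$. As $n_1\ge r^2/2$, this gives
$$\Phi_n-\Phi_{n_1}\le\frac{v(n_1)}{n_1}\big(\gamma(n)-\gamma(n_1)\big)\le C\delta\Lambda .$$
Apply (\ref{vA}) and (\ref{vAH}), and let $r\to\infty$, then $\delta\to0$, and then $x,t\to\infty$. Since $\int_0^\infty\e(\cN-\mu s)_+\,ds=1/(4\mu)$, we conclude that
$$\liminf\frac{\Delta_n}{\Phi_n}\ge\sum_\pm\frac{2\mu^\pm}{4\mu^\pm}=1 .$$

For (\ref{busy}), letting $n\to\infty$ in (\ref{vA}) gives $\e\min(\chi,B)=\e v(A^-)\sim2\mu^-\Phi_\infty$ as $\rho\uparrow1$, while $\eps\,\e B=\e H^-\to\mu^-$.
\end{proof}

As an illustration, suppose that $\Pro(|\xi_0|>x)\sim b\,x^{-\alpha}$ with $b,\alpha>0$, so that $\Pro(\chi>x)\sim2b\,x^{-\alpha}$. As $\rho\uparrow1$, the steady-state price converges to a finite limit if $\alpha>1/2$, while
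$$\Delta_\infty\sim\frac{4b}{\sigma\sqrt{2\pi}}\log\frac1{1-\rho}\quad\mbox{if }\alpha=\tfrac12,\qquad
\Delta_\infty\sim\frac{b\,\Gamma(\frac12-\alpha)}{(1-\alpha)\sigma\sqrt{2\pi}}\Big(\frac{\sqrt2\,\sigma}{1-\rho}\Big)^{1-2\alpha}\quad\mbox{if }\alpha<\tfrac12 .$$

Theorems~1 and~2 show that randomness in the service times changes the effect of unpunctuality in two ways. With deterministic service and integrable perturbations, any unbounded lateness makes the critically loaded queue unstable (Araman and Glynn 2022). With finite, positive service variance, the price stays bounded even for many perturbations of infinite mean. Furthermore, the order of the price, and its exact asymptotics when it diverges, depend on the perturbations only through $|\xi_1-\xi_0|$. They are thus unchanged when $\xi_0$ is replaced by $-\xi_0$, so in this sense early and late arrivals are equally costly. We make no such symmetry claim for the finite constant $\kappa$.

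\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Araman, V.F., H. Chen, P.W. Glynn, L. Xia. 2022. On a single server queue fed by scheduled traffic with Pareto perturbations. \textit{Queueing Systems} \textbf{100} 61--91.
\item Araman, V.F., P.W. Glynn. 2005. Diffusion approximations for the maximum of a perturbed random walk. \textit{Adv. Appl. Probab.} \textbf{37} 663--680.
\item Araman, V.F., P.W. Glynn. 2012. Fractional Brownian motion with $H<1/2$ as a limit of scheduled traffic. \textit{J. Appl. Probab.} \textbf{49}(3).
\item Araman, V.F., P.W. Glynn. 2022. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164.
\item Asmussen, S. 2003. \textit{Applied Probability and Queues}, 2nd ed. Springer.
\item Bertoin, J. 1993. Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes. \textit{Stochastic Process. Appl.} \textbf{47} 17--35.
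\item Blanchet, J., P.W. Glynn. 2006. Complete corrected diffusion approximations for the maximum of a random walk. \textit{Ann. Appl. Probab.} \textbf{16} 951--983.
\item Elboim, D., Y. Spinka, O. Yakir. 2025. Optimal matchings of randomly perturbed lattices. arXiv:2506.16873.
\item Feller, W. 1971. \textit{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Fendick, K.W., W. Whitt. 1989. Measurements and approximations to describe the offered traffic and predict the average workload in a single-server queue. \textit{Proc. IEEE} \textbf{77} 171--194.
\item Gaunt, R.E., N. Walton. 2020. Stein's method for the single server queue in heavy traffic. \textit{Statist. Probab. Lett.} \textbf{156} 108566.
\item Heyde, C.C. 1975. A supplement to the strong law of large numbers. \textit{J. Appl. Probab.} \textbf{12} 173--175.
\item Kendall, D.G. 1964. Some recent work and further problems in the theory of queues. \textit{Theory Probab. Appl.} \textbf{9} 1--13.
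\item Kingman, J.F.C. 1962. On queues in heavy traffic. \textit{J. Roy. Statist. Soc. B} \textbf{24} 383--392.
\item Lancia, C., G. Guadagni, S. Ndreca, B. Scoppola. 2018. Asymptotics for the late arrivals problem. \textit{Math. Methods Oper. Res.} \textbf{88} 475--493.
\item Loynes, R.M. 1962. The stability of a queue with non-independent inter-arrival and service times. \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{58} 497--520.
\item Petrov, V.V. 1975. \textit{Sums of Independent Random Variables}. Springer.
\item Siegmund, D. 1979. Corrected diffusion approximations in certain random walk problems. \textit{Adv. Appl. Probab.} \textbf{11} 701--719.
\item Tanaka, H. 1989. Time reversal of random walks in one dimension. \textit{Tokyo J. Math.} \textbf{12} 159--174.
\item Whitt, W., W. You. 2022. A robust queueing network analyzer based on indices of dispersion. \textit{Naval Res. Logist.} \textbf{69} 36--56.
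\item Winsten, C.B. 1959. Geometric distributions in the theory of queues. \textit{J. Roy. Statist. Soc. B} \textbf{21} 1--35.
\end{list}
\end{document}
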